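# The Minimax Rate of Interactive and Hybrid Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation of a deterministic expert that belongs to a class of $B$ policies. The learner has $n$ offline demonstrations, $N$ state-wise expert queries and $T$ reward-free rollouts. For horizon $H$, recovery cost $\mu$ and returns in $[0,R]$, Li and Zhang showed that their algorithm Stagger has suboptimality $O(\mu H\log B/N)$. They also conjectured that its hybrid version, Warm-Stagger, matches Behavior Cloning. We determine the minimax rate up to universal constants. At constant confidence, for $R\le\mu H$ and $N$ at most a small multiple of $B$, it is

$$\min\left\{R,\ \frac{R\log B}{T+n}+\frac{\log B}{\log(2+N/\log B)}\,\min\Big(\frac Rn,\frac{\mu H}{N}\Big)\right\}.$$

Specifically: (1) one algorithm, which knows neither $\mu$ nor $R$, attains this rate and improves on both the Stagger bound and the conjectured hybrid rate by unbounded factors; (2) the conjecture is false for Warm-Stagger itself, by a factor of order $H$; (3) a matching lower bound holds for all learners, including the dependence on the confidence level. These results identify when combining offline and interactive data beats every method that uses only one of them.

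## 1 Introduction

An imitation learner can obtain supervision in two ways. It can collect expert trajectories in advance, as Behavior Cloning (BC) does. It can also ask the expert about the states that its own policy reaches, as DAgger does [3]. If supervision is counted in trajectories, BC is minimax optimal [2].

Li and Zhang [1] showed that counting annotated states changes this comparison. Their algorithm Stagger labels one random state per rollout, and its guarantee is better than that of BC when mistakes are cheap to recover from. They also introduced the hybrid problem, in which both kinds of data are available, and an algorithm for it called Warm-Stagger.

Their work leaves two problems open. The offline term in the Warm-Stagger guarantee can be $H$ times larger than the BC guarantee, and they conjectured that this loss can be removed. They also asked for state-wise lower bounds for general policy classes and recovery costs. Both are parts of one question:

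> *What is the best possible guarantee for given numbers of demonstrations, state-wise queries and rollouts?*

We answer it in the deterministic realizable setting of [1]. Our contributions are as follows.

1. We give an algorithm, Audit-Stagger, that replaces $\log B$ by $\log B/\log(2+N/\log B)$ in the terms that measure expert effort (Theorem 2). This quantity is constant when $N=B^{\Omega(1)}$. The saving applies to the offline term too, so queries make demonstrations more valuable. The result comes from a reduction that also covers infinite classes (Theorem 1).

2. We show that Warm-Stagger can be worse than the BC guarantee by a factor of order $H$, which refutes the conjecture (Theorem 3). The same example shows that no new analysis of Stagger can give our rate. The conjectured inequality does hold for a warm-started version of our algorithm (Proposition 4).

3. We prove a matching lower bound in $n,N,T,H,\mu,R,B$ and the failure probability (Theorem 5). Our gain is a factor of up to $\log B$ over Stagger and up to $H\log B$ over Warm-Stagger, and only constants remain to be gained.

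4. We find the optimal way to spend an annotation budget under the cost model of [1] (Corollary 6).

## 2 Preliminaries

**Basic notation.** Logarithms are natural unless a base is shown, and $1/0=\infty$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. State and action spaces are discrete.

**Episodic MDPs.** An episode has $H$ steps. Each reward lies in $[0,1]$, and the return lies in $[0,R]$. We write $J(\pi)$ for the expected return of $\pi$, and $V_h^{\rm E},Q_h^{\rm E}$ for the value functions of the expert $\pi^{\rm E}$. An instance is *$\mu$-recoverable* if $V^{\rm E}_h(s)-Q^{\rm E}_h(s,a)\le\mu$ for all $h,s,a$. Without loss of generality, $0<\mu\le R\le H$. Define

$$\mathrm{Gap}(\pi)=J(\pi^{\rm E})-J(\pi),\qquad \Lambda=\min(R,\mu H).$$

A *first-step mixture* draws one policy and follows it for the whole episode. An *each-step mixture* draws a new policy at every step.

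**Assumption 1.** The expert is deterministic and belongs to a known class $\mathcal B$ of stationary policies. The instance is $\mu$-recoverable.

We discard any stochastic members of $\mathcal B$. For a finite class, $B\ge2$ denotes an upper bound on its size.

**Hybrid protocol.** The learner has three resources:

- $n$ independent expert trajectories, which we call demonstrations;
- up to $T$ rollouts of policies of its choice;
- up to $N$ queries, each of which returns $\pi^{\rm E}(s)$ at one state $s$ that it has seen.

Rewards are never observed. In the notation of [1], $n=N_{\rm off}$ and $N=N_{\rm int}$. Their cost model charges $Hn+CN$, where $C\ge1$ is the price of a query, and rollouts are free. Their algorithms use $T=N$.

**Known guarantees.** With probability $1-\delta$, BC has gap $O(R\log(B/\delta)/n)$ [2]. Stagger runs exponential weights with log loss, rolls out the resulting each-step mixture, and queries one uniformly chosen step per rollout. It satisfies [1]

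$$\mathrm{Gap}(\hat\pi)\lesssim\frac{\mu H\log(B/\delta)}{N}.\tag{1}$$

Warm-Stagger runs Stagger on the set $\mathcal B_{\rm bc}$ of policies consistent with all demonstrations. With $B_{\rm bc}=|\mathcal B_{\rm bc}|$, it satisfies [1]

$$\mathrm{Gap}(\hat\pi)\lesssim\min\left\{\frac{R\log(\tilde B/\delta)}{n},\ \frac{\mu H\log(B_{\rm bc}/\delta)}{N}\right\}.\tag{2}$$

Here $\tilde B\le B^H$ counts the policies that may use a different member of $\mathcal B$ at each step. The conjecture in [1] is that (2) holds with $B$ in place of $\tilde B$.

**Online learning oracles.** We use two deterministic oracles, each of which keeps its own list of labeled states. Given its list, a *predictor* outputs an action at every state. A *checker* outputs an action or the abstention symbol $\bot$. An *update* appends a pair $(s,\pi^{\rm E}(s))$ at a state where the oracle's current output differs from $\pi^{\rm E}(s)$.

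**Definition 1.** A predictor has *mistake bound* $M$ if, for every expert in $\mathcal B$, every sequence of updates has length at most $M$. A checker has *profile* $(U,k)$ if every such sequence has length at most $U$, and at most $k$ of its updates occur where the checker did not abstain.

These are the mistake-bound model [6] and the mistake-and-abstention model [7, 8].

## 3 Selective State-wise Annotation in Interactive and Hybrid Imitation Learning

A uniformly placed query rarely hits a mistake. It is more efficient to query states at which the remaining policies are divided. Random queries are then needed only for mistakes that nearly all remaining policies share. Finding such a mistake eliminates most of the class, so it can happen only a few times.

### 3.1 Audit-Stagger: Algorithm and Analysis

In Audit-Stagger, the predictor supplies the policy and the checker selects states to query. Errors that the two oracles share are found by random audits and by demonstrations. The demonstrations are held back and used at random times, so that each is a fresh test of the current policy.

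**Algorithm 1 (Audit-Stagger).** Set $L=\max(T,n)$, $p=n/(2L)$ and $q=\min\{1,N/(4LH)\}$. For $t=1,\dots,L$:

1. Let $\pi^t$ be the predictor's current policy. Draw independent coins $\xi_t\sim\mathrm{Ber}(p)$ and $\zeta_{t,1},\dots,\zeta_{t,H}\sim\mathrm{Ber}(q)$.
2. If $\xi_t=1$, take $s_{1:H}$ from the next unused demonstration. Otherwise obtain $s_{1:H}$ by rolling out $\pi^t$. Skip the round if the required resource is exhausted.
3. Scan $h=1,\dots,H$ as follows.
   - Let $\hat a$ be the checker's current output at $s_h$. The step is *flagged* if $\hat a\ne\pi^t(s_h)$.
   - In a demonstration, read $a^*=\pi^{\rm E}(s_h)$. In a rollout, query $a^*$ if the step is flagged.
   - At an unflagged step of a rollout, query $a^*$ if $\zeta_{t,h}=1$. Such a query is an *audit*. Stop making audits once $\lfloor N/2\rfloor$ have been made in total.
   - If $a^*$ was obtained and $\hat a\neq a^*$, update the checker.
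   - If $a^*$ was obtained and $\pi^t(s_h)\ne a^*$, update the predictor and end the round.

Return the uniform first-step mixture $\hat\pi$ of $\pi^1,\dots,\pi^L$. If $L=0$, return the predictor's initial policy.

**Theorem 1.** *Suppose Assumption 1 holds, the predictor has mistake bound $M$, and the checker has profile $(U,k)$. Suppose also that $N\ge2(M+U)$ or $T=0$. Then Algorithm 1 always respects its three budgets. For $\delta\in(0,1)$ and $\iota=\log(6/\delta)$, with probability at least $1-\delta$,*

$$\mathrm{Gap}(\hat\pi)\le\frac{48\Lambda(M+\iota)}{T+n}+64(k+\iota)\min\Big(\frac\Lambda n,\frac{\mu H}N\Big).$$

*The second term can be omitted if $T<n$ or $k=0$.*

The full mistake bound $M$ is divided by the number of episodes, most of which may be unlabeled. Only the smaller quantity $k$ is divided by the amount of expert data.

The class need not be finite. For binary actions, one can take $M$ to be the Littlestone dimension [6]. For every $k$ with finite extended Littlestone dimension $\mathrm{ELdim}(\mathcal B,k)$, the algorithm SOA.DK of [8] is a checker with profile $(\mathrm{ELdim}(\mathcal B,k),k)$.

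For finite classes, define

$$d=\frac{\log B}{\log(2+N/\log B)},$$

$$\mathfrak r=\min\left\{\Lambda,\ \frac{\Lambda\log(B/\delta)}{T+n}+\Big(d+\log\frac1\delta\Big)\min\Big(\frac\Lambda n,\frac{\mu H}{N}\Big)\right\}.\tag{3}$$

Each oracle now votes over the policies consistent with its own list. The predictor takes the plurality action, as in Halving [6]. The checker is a thresholded vote in the manner of [7]: it outputs an action chosen by more than a $1-\eta$ fraction of its policies, and abstains if there is none. If $N\ge8\log B$, we set $\eta=4\log B/N$. Otherwise we set $\eta=1/2$ and run Algorithm 1 with $T=0$.

**Theorem 2 (Main upper bound).** *Suppose Assumption 1 holds with $|\mathcal B|\le B$. For all $n,N,T\ge0$ and $\delta\in(0,1/8]$, Audit-Stagger with these oracles satisfies $\mathrm{Gap}(\hat\pi)\lesssim\mathfrak r$ with probability at least $1-\delta$. The algorithm does not use $\mu$, $R$ or $\delta$.*

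We outline the argument here and give the proofs in Appendix A. There are two ways to bound the gap.

The first uses the probability of making any mistake in an episode. Up to the first mistake, a rollout and a demonstration have the same law and produce the same checker updates. A flagged first mistake is found in either kind of round. An unflagged one is found by a demonstration, and this can happen at most $k$ times. This gives the term $\Lambda k/n$.

The second uses the number $K$ of mistakes in a rollout. We show that the gap is at most $2\,\mathbb E\min(\Lambda,\mu K)$. If none of the mistakes is flagged, audits find one with probability of order $\min(1,qK)$. Comparing these two truncated quantities gives the term $\mu Hk/N$. Both bounds hold for the same sequence of policies, so the algorithm never has to choose between them.

### 3.2 Comparison with Stagger and Warm-Stagger

Fix $\delta$, and give Audit-Stagger exactly the resources of Stagger, namely $n=0$ and $T=N$. Theorem 2 gives

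$$\mathrm{Gap}(\hat\pi)\lesssim\frac{\Lambda\log B}{N}+\frac{\mu H(d+1)}{N}.$$

This is never worse in order than (1). For $N\le B$, it is better by a factor of order $\min\{\mu H/\Lambda,\ \log(2+N/\log B)\}$. With free rollouts, the number of queries sufficient for gap $\epsilon\le\mu H/2$ improves from

$$O\Big(\frac{\mu H}{\epsilon}\log B\Big)\qquad\text{to}\qquad O\Big(\frac{\mu H}{\epsilon}\Big(1+\frac{\log B}{\log(\mu H/\epsilon)}\Big)\Big).$$

The next theorem shows that a change of algorithm is necessary.

**Theorem 3.** *Let $H\ge2$, $B\ge(32H)^2$, $n\ge0$ and $N\ge1$. There is a class of $B$ policies and an instance satisfying Assumption 1, with returns in $[0,\mu]$, on which Warm-Stagger has*

$$\mathbb E\,\mathrm{Gap}(\hat\pi)\gtrsim\mu\min\Big\{1,\frac{H\log B}{n+N}\Big\}.$$

For $n=0$ and $N\ge H\log B$, this shows that (1) is tight for Stagger.

Now take $R=\mu$, $N\le n$ and $n\ge H\log B$. The expected gap of Warm-Stagger is then $\Omega(RH\log B/n)$. The conjectured bound, integrated over $\delta$, would make it $O(R\log B/n)$. **The conjecture is therefore false.** If in addition $N\ge\sqrt B$ and $T\ge n\log B$, Audit-Stagger has expected gap $O(R/n)$ on the same instance.

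The loss comes from each-step mixing. If a $1/H$ fraction of the remaining policies is wrong throughout an episode, the mixture is likely to draw one of them at some step. Voting avoids this, and it gives the conjectured inequality with its data-dependent term intact.

**Proposition 4.** *Suppose Assumption 1 holds. Use all $n$ demonstrations to form $\mathcal B_{\rm bc}$. Run the algorithm of Theorem 2 on this class, with $T=N$ and no further demonstrations. For $\delta\le1/8$, with probability at least $1-\delta$,*

$$\mathrm{Gap}(\hat\pi)\lesssim\min\left\{\frac{R\log(B/\delta)}{n},\ \frac{\mu H\log(B_{\rm bc}/\delta)}{N}\right\}.$$

## 4 Limits of Hybrid Imitation Learning

### 4.1 A Matching Lower Bound

**Theorem 5 (Main lower bound).** *Let $H\ge2$, $0<\mu\le R\le H$, $n,N,T\ge0$, $\delta\in(0,1/8]$ and $B\ge300(N+1)/\delta$. There is a class of at most $B$ deterministic policies with two actions such that the following holds. Every learner has, on some instance satisfying Assumption 1,*

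$$\Pr\big(\mathrm{Gap}(\hat\pi)\ge c\,\mathfrak r\big)>\delta,$$

*where $c>0$ is universal. This remains true if the learner knows $\mu$, $R$ and the dynamics, queries during rollouts, and outputs a history-dependent policy.*

Theorems 2 and 5 show that (3) is the minimax rate in this range. Some condition relating $N$ and $B$ is necessary. A checker that abstains on every disagreement has profile $(B-1,0)$, so for $N\ge4B$, Theorem 1 holds without its second term.

The main construction hides about $d$ marked cells among at least $32N$ cells. An episode displays up to about $\mu H/\Lambda$ cells, each for about $\Lambda/\mu$ steps. One wrong action costs at most $\mu$, but missing a marked cell costs order $\Lambda$. A query inspects one cell, and a demonstration inspects the cells that it displays. We choose the frequency of informative episodes so that both sources together inspect only a small fraction of the cells. Appendix B gives the proof.

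### 4.2 When Combining the Two Sources Pays

The separation in [1] compares three particular algorithms on one MDP. The minimax rate lets us compare the sources of data themselves.

**Corollary 6.** *Let $H\ge2$ and $\delta=1/8$, and let rollouts be free. Fix a cost budget $W\ge2\max(H,C)$ with $B\ge2400(1+W/C)$. Let $d_W$ be the value of $d$ at $N=W/C$. Up to constants and truncation at $\Lambda$, the minimax gaps are:*

| Available data | Minimax gap |
|---|---|
| Demonstrations only | $\Lambda H\log B/W$ |
| Queries only | $C\mu H\,d_W/W$ |
| Both | $\min(\Lambda,C\mu)\,H\,d_W/W$ |

*Splitting the budget evenly attains the last rate.*

Consider the regime in which all three rates are below $\Lambda$. If $C\le\Lambda/\mu$, queries alone are optimal. If $C>\Lambda/\mu$, combining the sources beats every single-source method by a factor of order

$$\min\left\{\frac{C\mu}{\Lambda},\ \log\Big(2+\frac{W}{C\log B}\Big)\right\}.$$

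## 5 Related Work

**Statistical limits of imitation learning.** Rajaraman et al. [4, 5] study tabular rates and the value of interaction. Foster, Block and Misra [2] treat general classes under trajectory-wise accounting. We use the coupling up to the first disagreement that underlies [2, 4]. The closest work is that of Li and Zhang [1], whose model we adopt. They observe that a construction in [2] gives an $\Omega(H/\epsilon)$ state-wise lower bound for $\mu=1$. They also note that a learner who knows $\mu$ and $R$ can choose the better of BC and Stagger. That baseline's guarantee has $\log B$ where (3) has $d$.

**Interactive imitation with other assumptions.** Selective expert queries have been analyzed through active learning [16] and through online regression and eluder dimension [17]. Le et al. [15] use Halving in imitation learning. Recent work considers value realizability [18], noisy experts [19, 20], non-realizability [21], and feedback that stops at the first disagreement [22]. To our knowledge, none of these determines the state-wise or hybrid rate studied here.

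**Mistakes, abstentions and queries.** The oracles in our reduction are not new. The trade-off between mistakes and abstentions for finite classes is due to Sayedi, Zadimoghaddam and Blum [7], and it is the source of the quantity $d$. Zhang and Chaudhuri [8] characterize it for general classes. Related logarithmic savings appear in exact learning with queries [9, 10], and random audits come from label-efficient prediction [11]. Our lower bounds build on the rare-point construction of passive learning [13] and the hidden-point constructions of active learning [12]. We contribute the reduction that handles all three budgets at once, and the MDPs that show its optimality.

## 6 Conclusion

We determined the minimax rate of deterministic realizable imitation learning with demonstrations, state-wise queries and rollouts. Stagger misses this rate by a logarithmic factor, and Warm-Stagger can miss it by a further factor of $H$. Selective queries, random audits and held-back demonstrations attain it together.

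**Limitations.** The lower bound is a worst case over classes of a given size, and it requires $B\ge300(N+1)/\delta$. Its state spaces are exponential in $H$, so it does not settle rates for small tabular MDPs. The voting oracles enumerate the class, and we make no computational or empirical claims. Stochastic experts and misspecified classes are not covered.

## Appendix A. Proofs for Audit-Stagger

For a deterministic policy $\pi$, a *mistake* is a step with $\pi(s_h)\ne\pi^{\rm E}(s_h)$. Let $K$ be the number of mistakes in an episode, and let $e(\pi)=\mathbb P^\pi(K\ge1)$.

Stop the state sequence at the state of the first mistake, or at step $H$ if there is none. This stopped sequence has the same law under $\pi$ and under $\pi^{\rm E}$, because both policies take the same actions before that state. In particular, $e(\pi)$ is also the probability that $\pi$ errs somewhere on a demonstration.

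**Lemma 7.** *Every deterministic policy $\pi$ satisfies*

$$\mathrm{Gap}(\pi)\le\Lambda\,e(\pi)\qquad\text{and}\qquad\mathrm{Gap}(\pi)\le2\,\mathbb E^\pi\min(\Lambda,\mu K).$$

*Proof.* Let $\pi^{(j)}$ follow $\pi$ until it has made $j$ mistakes, and follow the expert afterwards. Couple the two episodes until their actions differ. Then $\pi^{(j)}$ makes $\min(K,j)$ mistakes, and the episodes coincide when $K\le j$.

The performance difference identity [14] states that

$$\mathrm{Gap}(\pi')=\mathbb E^{\pi'}\sum_{h=1}^H\big(V_h^{\rm E}(s_h)-Q_h^{\rm E}(s_h,a_h)\big).$$

It follows by telescoping and holds for history-dependent $\pi'$. Applying it to $\pi^{(j)}$ and using the coupling gives

$$\mathrm{Gap}(\pi)\le\mu\,\mathbb E^\pi\min(K,j)+R\,\mathbb P^\pi(K>j).$$

The choices $j=0$ and $j=H$ give the first claim. For $j=\lfloor R/\mu\rfloor$, both $\mu\min(K,j)$ and $R\,\mathbf 1\{K>j\}$ are at most $\min(R,\mu K)$. This equals $\min(\Lambda,\mu K)$ since $K\le H$, which gives the second claim. ∎

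### A.1 Proof of Theorem 1

**Budgets.** At a flagged step, the two oracles have different outputs, so a query updates at least one of them. Hence there are at most $M+U\le N/2$ flagged queries, and at most $N/2$ audits. If $T=0$, there are no queries. The algorithm enforces the other two budgets directly.

**Two auxiliary processes.** Draw all coins in advance. Process I is Algorithm 1 with an unlimited supply of demonstrations. Process II is Algorithm 1 with no cap on audits.

The real run equals Process I when $\sum_t\xi_t\le n$. It equals Process II when $\sum_{t,h}\zeta_{t,h}\le N/2$. These sums have means at most $n/2$ and $N/4$. By Lemma 10, the two events fail with probabilities at most $e^{-n/6}$ and $e^{-N/12}$.

Call a round a *joint error* if it obtains the label of an unflagged mistake. In such a round, the predictor is updated, and the checker is updated without having abstained. So in every process there are at most $M$ predictor updates and at most $\kappa=\min(k,M)$ joint errors.

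Probabilities concerning round $t$ are conditional on all earlier rounds. Unused demonstrations are independent of that history. We also use that $\mathrm{Gap}(\hat\pi)=\frac1L\sum_t\mathrm{Gap}(\pi^t)$, which is at most $\Lambda$ by Lemma 7. The theorem is trivial if $L=0$.

**Case $T<n$.** Here $L=n$ and $p=1/2$. If $n<6\iota$, then $\mathrm{Gap}(\hat\pi)\le\Lambda\le6\Lambda\iota/n$.

Otherwise consider Process I. Round $t$ updates the predictor with probability at least $e(\pi^t)/2$. By Lemma 9, $\sum_te(\pi^t)\le4(M+\iota)$ except with probability $e^{-\iota}$. By Lemma 7, the real run has gap at most $4\Lambda(M+\iota)/n$ except with probability $2e^{-\iota}$. Since $T+n\le2n$, the first term of the theorem suffices in both subcases.

**Case $T\ge n$: the offline bound.** Now $L=T$, and each round is a rollout with probability at least $1/2$. We claim that, except with probability $3e^{-\iota}$,

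$$\mathrm{Gap}(\hat\pi)\le\frac{2\Lambda(M+\iota)}T+\frac{6\Lambda(k+\iota)}n.\tag{4}$$

This is trivial if $n<6\iota$, so assume $n\ge6\iota$ and consider Process I.

Look at the steps before the first mistake of $\pi^t$. At a flagged step, the label is always obtained. At an unflagged step, both oracles are correct, so obtaining the label changes nothing. The checker's evolution up to the first mistake therefore depends neither on the audits nor on the type of round.

Given the history, whether the first mistake is flagged is thus a function of the stopped state sequence. That sequence has the same law in both types of round. We can therefore write $e(\pi^t)=f_t+z_t$, where $f_t$ and $z_t$ are the probabilities of a flagged and an unflagged first mistake, in either type of round.

Round $t$ updates the predictor with probability at least $f_t$. It is a joint error with probability at least $pz_t$. By Lemma 9, except with probability $2e^{-\iota}$,

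$$\sum_tf_t\le2(M+\iota),\qquad\sum_tz_t\le\frac{2(k+\iota)}p=\frac{4T(k+\iota)}n.$$

Lemma 7 gives (4) for Process I. The real run differs from it with probability at most $e^{-n/6}\le e^{-\iota}$.

**Case $T\ge n$: the interactive bound.** We claim that, except with probability $3e^{-\iota}$,

$$\mathrm{Gap}(\hat\pi)\le\frac{24\Lambda(M+\iota)}T+\frac{64\mu H(k+\iota)}N.\tag{5}$$

This is trivial if $N<12\iota$, so assume $N\ge12\iota$ and consider Process II.

Call a rollout *exposed* if scanning it without audits would update the predictor. The actual scan makes the same updates as this audit-free scan until an audit hits a mistake. This has two consequences.

- An exposed rollout updates the predictor, whatever the audit coins are.
- On an unexposed rollout, all $K$ mistakes are unflagged in the audit-free scan. A joint error then occurs if the coin $\zeta_{t,h}$ equals 1 at any of them, which has probability $1-(1-q)^K$.

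Define

$$g_t=\mathbb P^{\pi^t}(\text{exposed}),\qquad v_t=\mathbb E^{\pi^t}\big[(1-(1-q)^K)\,\mathbf 1\{\text{unexposed}\}\big].$$

Round $t$ updates the predictor with probability at least $g_t/2$, and it is a joint error with probability at least $v_t/2$. By Lemma 9, except with probability $2e^{-\iota}$,

$$\sum_tg_t\le4(M+\iota),\qquad\sum_tv_t\le4(\kappa+\iota).$$

We have $1-(1-q)^K\ge1-e^{-qK}\ge\frac12\min(1,qK)$. Also $\mu/q=\max(\mu,4\mu HT/N)$ and $\mu\le\Lambda$. Hence

$$\min(\Lambda,\mu K)\le\max(\Lambda,\mu/q)\min(1,qK)\le2\Big(\Lambda+\frac{4\mu HT}N\Big)\big(1-(1-q)^K\big).$$

The second part of Lemma 7 now gives

$$\mathrm{Gap}(\pi^t)\le2\Lambda g_t+4\Big(\Lambda+\frac{4\mu HT}{N}\Big)v_t.$$

Averaging over $t$ and using $\kappa=\min(k,M)$ proves (5) for Process II. The real run differs from it with probability at most $e^{-N/12}\le e^{-\iota}$.

**Conclusion.** For $T\ge n$, the bounds (4) and (5) hold together with probability at least $1-6e^{-\iota}=1-\delta$. The theorem follows from $1/T\le2/(T+n)$.

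Finally, suppose $k=0$ and $T\ge n$. An unflagged mistake is impossible, since its label would give a checker update without abstention. In the real run, round $t$ therefore updates the predictor with probability at least $e(\pi^t)/2$. Lemmas 9 and 7 bound the gap by $4\Lambda(M+\iota)/T$, except with probability $e^{-\iota}$. ∎

### A.2 Proof of Theorem 2

The expert is consistent with both lists. If the plurality action is wrong, at most half of the predictor's policies are correct. Hence $M\le\log_2B$.

Suppose $x=N/\log B\ge8$, so that $\eta=4/x\le1/2$. A checker update after an abstention keeps at most a $1-\eta$ fraction of its policies. Any other update keeps less than an $\eta$ fraction. Therefore

$$U\le\frac{\log B}\eta=\frac N4,\qquad k\le\frac{\log B}{\log(x/4)}\le4d,$$

where the last step uses $(x/4)^4\ge2+x$ for $x\ge8$. Also $M\le N/(8\log2)\le N/4$. So Theorem 1 applies, and together with $\mathrm{Gap}(\hat\pi)\le\Lambda$ it gives the claim.

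Suppose instead that $N<8\log B$. Theorem 1 with $T=0$ bounds the gap by a constant times $\min\{\Lambda,\Lambda\log(B/\delta)/n\}$. In this case $d\ge\log B/\log10$. Thus $d\mu H/N\gtrsim\Lambda$ and $d+\log(1/\delta)\gtrsim\log(B/\delta)$, so this bound is $O(\mathfrak r)$. ∎

### A.3 Proof of Proposition 4

A policy $\pi$ is consistent with all demonstrations with probability $(1-e(\pi))^n$. By a union bound, with probability at least $1-\delta/2$, every $\pi\in\mathcal B_{\rm bc}$ has $e(\pi)\le\log(2B/\delta)/n$.

Each policy in the output mixture is the plurality vote of a nonempty set $V\subseteq\mathcal B_{\rm bc}$. If the vote errs on an expert trajectory, at least half of $V$ errs on that trajectory. Hence

$$e(\text{vote})\le\frac2{|V|}\sum_{\pi\in V}e(\pi)\le\frac{2\log(2B/\delta)}n.$$

Lemma 7 gives the first bound.

For the second, condition on the demonstrations. If $B_{\rm bc}=1$, the gap is zero. Otherwise apply Theorem 2 to $\mathcal B_{\rm bc}$ with $n=0$, $T=N$ and failure probability $\delta/2$. Then use $\Lambda\le\mu H$ and $d\le\log_2B_{\rm bc}$. ∎

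## Appendix B. Proofs of Theorem 5 and Corollary 6

### B.1 A Common MDP Template

Let $H_0=\lfloor H/2\rfloor\ge H/3$. Fix an integer $w$ with $1\le w\le\min(R/\mu,H_0)$, and put $\Gamma=\mu w/2$. The actions are $0$ and $1$.

An episode begins by drawing a context $x$ from a known distribution. The state at step $h$ is $(x,h,a_{1:h-1})$, and transitions append the chosen action. States with clock $H$ lead to an absorbing state with no reward.

A *labeling* $y$ assigns a string $y(x)\in\{0,1\}^{H_0}$ to each context. It defines a stationary policy that plays $y_h(x)$ when $h\le H_0$, and plays $0$ otherwise. With $\mathrm{Ham}$ denoting Hamming distance, define the metric

$$\Delta(a,a')=\tfrac\mu2\min\{w,\mathrm{Ham}(a,a')\}.$$

When the expert has labeling $y$, the first $H_0$ steps pay nothing. Each of the last $H-H_0$ steps pays

$$\frac{\Gamma-\Delta(a_{1:H_0},y(x))}{H-H_0}.$$

Since $\Gamma\le R/2\le H-H_0$, rewards lie in $[0,1]$ and returns lie in $[0,R]$. A single deviation leaves the expert's later actions unchanged, and it changes each payment by at most $\mu/(2(H-H_0))$. So the instance is $\mu$-recoverable. For every policy $\pi$,

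$$\mathrm{Gap}(\pi)=\mathbb E^\pi\Delta(a_{1:H_0},y(x)),\tag{6}$$

and the law of $(x,a_{1:H_0})$ under $\pi$ does not depend on $y$.

In each construction, any unassigned probability goes to an idle context on which all labelings are zero. Throughout Appendix B we take $w=\min(\lfloor R/\mu\rfloor,H_0)$, so that $\Gamma\ge\Lambda/6$.

The labelings will be indexed by vectors $\theta=(\theta_1,\dots,\theta_D)$. The non-idle contexts form $D$ groups, and the labels in group $i$ depend only on $\theta_i$. Let $\ell_i(\pi,\theta_i)$ be the contribution of group $i$ to (6). In each construction, any two distinct values $u,v$ of $\theta_i$ give labels at distance $\Gamma$ on contexts of total probability at least $\lambda$. The triangle inequality then gives

$$\ell_i(\pi,u)+\ell_i(\pi,v)\ge\Gamma\lambda\qquad\text{for every policy }\pi.\tag{7}$$

Given the learner's output, let $\hat\theta_i$ minimize $\ell_i(\hat\pi,\cdot)$ over the allowed values, with fixed tie-breaking.

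**Lemma 8.** *Suppose that, under some prior on $\theta$, the number $Y$ of indices with $\hat\theta_i\ne\theta_i$ satisfies $\mathbb EY\ge D/4$. Then for some $\theta$, $\mathrm{Gap}(\hat\pi)\ge\Gamma\lambda D/16$ with probability at least $1/7$.*

*Proof.* By (7), the gap is at least $\Gamma\lambda Y/2$. Since $Y\le D$,

$$\Pr(Y\ge D/8)\ge\frac{1/4-1/8}{1-1/8}=\frac17.$$

Some value of $\theta$ attains at least this average probability. ∎

### B.2 The Episode Term

Take $D=\lfloor\log_2B\rfloor$ groups with one context each. Give each context probability

$$\lambda=\min\Big\{\frac1D,\frac1{2(T+n)}\Big\}.$$

Draw $\theta$ uniformly from $\{0,1\}^D$, and label context $i$ with the constant string $\theta_i$. Then (7) holds.

Draw the contexts of all $T+n$ episodes in advance. Context $i$ is absent with probability at least $1/2$. In that event it cannot be queried, so $\theta_i$ is independent of the output. Hence $\mathbb EY\ge D/4$. By Lemma 8, on some instance and with probability at least $1/7>\delta$,

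$$\mathrm{Gap}(\hat\pi)\gtrsim\min\Big\{\Lambda,\frac{\Lambda\log B}{T+n}\Big\}.\tag{8}$$

The remaining constructions allow unlimited rollouts and queries at arbitrary states.

### B.3 Instances with Hidden Cells

Fix integers $D\ge1$ and $G\ge4$ with $DG\ge32N$. Set

$$m=\min\{\lfloor H_0/w\rfloor,\,G\},\qquad\lambda=\min\Big\{\frac m{DG},\frac1{32n}\Big\}.$$

Both *cells* and contexts are indexed by $\{1,\dots,D\}\times\mathbb Z_G$, and the first coordinate is the group. Each context has probability $\lambda/m$, so the total is at most one.

Divide the first $mw$ steps into $m$ blocks of length $w$. In context $(i,g)$, block $b\in\{0,\dots,m-1\}$ *displays* cell $(i,g+b)$. Each cell is displayed by exactly $m$ contexts, so it appears in an episode with probability $\lambda$.

A vector $\theta\in(\mathbb Z_G\cup\{\varnothing\})^D$ marks the cells $(i,\theta_i)$ with $\theta_i\ne\varnothing$. Its labeling equals 1 exactly on the blocks that display a marked cell. If $u\ne v$ and $u\ne\varnothing$, the labels for $\theta_i=u$ and $\theta_i=v$ differ on a whole block whenever $(i,u)$ is displayed. So (7) holds.

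Since $\Gamma\lfloor H_0/w\rfloor\ge\mu H_0/4\ge\mu H/12$, we have

$$\Gamma\lambda D\gtrsim\min\Big\{\Lambda,\frac{\mu H}G,\frac{\Lambda D}n\Big\}.\tag{9}$$

A *probe* asks whether one cell is marked. A query can be simulated by at most one probe. A demonstration can be simulated by drawing its context and probing the displayed cells. Rollouts need no probes, because the dynamics do not depend on $\theta$. For every $\theta$, the total number $Z$ of probes therefore satisfies

$$\mathbb EZ\le N+n\lambda DG\le DG/16.\tag{10}$$

### B.4 The Term Involving $d$

Put $\beta=2+N/\log B$, and choose

$$G=\min\{\lceil1024\,\beta\log\beta\rceil,\ B\},\qquad D=\Big\lfloor\frac{\log B}{\log G}\Big\rfloor.$$

Then $G\ge4$, $D\ge1$ and $G^D\le B$. We need three further facts.

- Since $\beta\ge2$, we have $G\le1024\beta^2\le\beta^{12}$. Hence $D\ge\log B/(2\log G)\ge d/24$.
- If $G=B$, then $DG\ge32N$ by assumption. Otherwise $DG\ge\frac{1024}{24}\beta\log B\ge32N$.
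- If $N\le\log B$, then $G=O(1)$. Otherwise $\beta\log\beta=(2\log B+N)/d\le3N/d$. So $G\lesssim\max(1,N/d)$.

Use the class indexed by $\mathbb Z_G^D$, with $\theta$ uniform. Let $Z_i$ count the probes in group $i$. Fix $i$, the other coordinates of $\theta$, all contexts, and the learner's randomness.

Consider the run in which every probe in group $i$ is answered "unmarked". Stop it if it attempts more than $\lfloor G/4\rfloor$ such probes. Let $F\subseteq\mathbb Z_G$ contain the positions it probed in group $i$, together with its guess $\hat\theta_i$ if it finished. The set $F$ does not depend on $\theta_i$, and $|F|\le G/4+1\le G/2$.

If $\theta_i\notin F$ and $Z_i\le G/4$, the true run coincides with this run, so its guess is wrong. By Markov's inequality,

$$\Pr(\hat\theta_i=\theta_i)\le\frac12+\frac{4\,\mathbb EZ_i}G.$$

Summing over $i$ and using (10) gives $\mathbb EY\ge D/4$. By Lemma 8 and (9), on some instance and with probability at least $1/7>\delta$,

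$$\mathrm{Gap}(\hat\pi)\gtrsim\min\Big\{\Lambda,\ d\min\Big(\frac\Lambda n,\frac{\mu H}N\Big)\Big\}.\tag{11}$$

### B.5 The Confidence Term

We prove (11) with $\log(1/\delta)$ in place of $d$, holding with probability greater than $\delta$. Our assumption on $B$ implies $d\ge1$, so (11) already suffices when $\delta>1/64$. Assume $\delta\le1/64$, and set

$$j=\lfloor\log_{64}(1/\delta)\rfloor,\quad D=2j,\quad G=\max\{4,\lceil32N/D\rceil\},\quad\sigma=8^{-j}\ge\sqrt\delta.$$

Since $8j\le8^j\le\delta^{-1/2}$, we have $DG\le8j+32N\le32(N+1)\delta^{-1/2}$. Therefore

$$(B-1)\sigma\ge256(N+1)\delta^{-1/2}\ge8DG.\tag{12}$$

**Choosing the class.** Let $\Theta$ be the set of vectors that mark exactly $j$ cells. Fix a set $F$ of at most $DG/4$ cells. At least $j$ groups have at most $G/2$ cells in $F$. So a uniform $\theta\in\Theta$ marks no cell of $F$ with probability at least $\binom{2j}j^{-1}2^{-j}\ge\sigma$.

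Draw a list of $B-1$ independent uniform members of $\Theta$. By Lemma 10 and (12), the probability that less than a $\sigma/2$ fraction of the list avoids $F$ is at most $e^{-DG}$. There are at most $2^{DG}$ sets $F$. Hence some list has the property that every such $F$ is avoided by at least a $\sigma/2$ fraction of its entries. The class consists of this list and the vector $\theta^0$ that marks nothing.

**Bounding the failure probability.** Put $\epsilon=\Gamma\lambda j/2$, and write $\mathrm{Gap}_\theta$ for the gap in instance $\theta$. By (7), every $\theta\in\Theta$ and every policy $\pi$ satisfy

$$\mathrm{Gap}_\theta(\pi)+\mathrm{Gap}_{\theta^0}(\pi)\ge2\epsilon.\tag{13}$$

If the learner has gap at least $\epsilon$ with probability greater than $\delta$ under $\theta^0$, that is the required instance. Otherwise apply Markov's inequality to (10). With probability at least $3/4-\delta\ge1/2$, the run under $\theta^0$ makes at most $DG/4$ probes and has gap less than $\epsilon$.

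Draw $\theta$ uniformly from the list, independently of this run, and use the same contexts and learner randomness under $\theta$. Given the event above, $\theta$ avoids all probed cells with probability at least $\sigma/2$. The two runs then coincide, and (13) gives gap greater than $\epsilon$ under $\theta$.

So some member of the list has failure probability at least $\sigma/4\ge\sqrt\delta/4>\delta$. Finally, $j\gtrsim\log(1/\delta)$ and $G\lesssim\max(1,N/j)$, so (9) gives

$$\epsilon\gtrsim\min\Big\{\Lambda,\ \log\frac1\delta\cdot\min\Big(\frac\Lambda n,\frac{\mu H}N\Big)\Big\}.\tag{14}$$

### B.6 Completing the Proofs

*Proof of Theorem 5.* Since $B\ge1/\delta$, we have $\log(B/\delta)\le2\log B$. Thus $\mathfrak r$ is at most a constant times the largest right-hand side among (8), (11) and (14). Use the corresponding construction. ∎

*Proof of Corollary 6.* Every affordable strategy has $n\le\lfloor W/H\rfloor$ and $N\le\lfloor W/C\rfloor$. For the lower bounds, apply Theorem 5 with these budgets, setting an unavailable budget to zero.

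For the upper bounds, apply Theorem 2 with $T$ large enough that the term containing $T$ is dominated. The single-source learners spend the full budget. The hybrid learner takes $n=\lfloor W/(2H)\rfloor\ge W/(4H)$ and $N=\lfloor W/(2C)\rfloor\ge W/(4C)$. In this range $d\ge1$, and changing $N$ by a factor of four changes $d$ by at most a factor of three. ∎

## Appendix C. Proof of Theorem 3

Use the template of Section B.1 with $w=1$. Returns lie in $[0,\mu/2]$, and an episode loses $\mu/2$ if any of its first $H_0$ actions is wrong. Take $S=\lfloor H\log B/4\rfloor\ge H\log B/8$ non-idle contexts, each with probability

$$\lambda=\min\Big\{\frac1S,\frac1{2(n+N)}\Big\}.$$

The expert's labeling is zero everywhere. Generate the other $B-1$ labelings independently. On each non-idle context, independently, a labeling is the all-ones string with probability $\gamma=1/H$, and the zero string otherwise. Unreachable zero-reward states can be added to make all $B$ policies distinct.

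For deterministic policies, exponential weights with log loss is uniform over the policies consistent with the data. Let $\mathcal X_t$ be the set of non-idle contexts that received a label at a step $h\le H_0$ before interactive round $t$. The policy $\pi^t$ of Warm-Stagger is then the uniform each-step mixture of the labelings that vanish on $\mathcal X_t$.

The set $\mathcal X_t$ is determined by the episode contexts and the sampled step indices, so it is independent of the random class. A fixed non-idle context $x$ lies outside $\mathcal X_t$ with probability at least $1-(n+N)\lambda\ge1/2$. Condition on such an $\mathcal X_t$.

Each random labeling survives with probability

$$(1-\gamma)^{|\mathcal X_t|}\ge e^{-2\gamma S}\ge B^{-1/2}.$$

The expected number $\nu$ of surviving random labelings therefore satisfies $\nu\ge\sqrt B/2\ge16H$.

The number of survivors that are wrong on $x$ is binomial with mean $\gamma\nu\ge16$. By Chebyshev's inequality, it is below $\gamma\nu/2$ with probability at most $1/4$. By Markov's inequality, the total number of survivors, including the expert, exceeds $8\nu$ with probability at most $1/4$.

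So with conditional probability at least $1/2$, at least a $\gamma/16$ fraction of the survivors is wrong on $x$. In that event, $\pi^t$ makes a mistake in context $x$ with probability at least

$$1-(1-\gamma/16)^{H_0}\ge1-e^{-1/48}.$$

Summing over contexts gives, for every $t$,

$$\mathbb E\,\mathrm{Gap}(\pi^t)\ge\frac\mu2\cdot\frac{S\lambda}4\,(1-e^{-1/48})\gtrsim\mu\min\Big\{1,\frac{H\log B}{n+N}\Big\}.$$

The output is the uniform first-step mixture of the $\pi^t$, so it satisfies the same bound. The expectation includes the random class, so some fixed class satisfies the bound as well. ∎

## Appendix D. Auxiliary Results

Both lemmas are standard.

**Lemma 9.** *Let $X_1,\dots,X_L\in\{0,1\}$ be adapted to a filtration $(\mathcal F_t)$, with $\sum_tX_t\le m$ almost surely. Put $p_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$. Then $\sum_tp_t\le2(m+\iota)$ with probability at least $1-e^{-\iota}$.*

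*Proof.* We have $\mathbb E[e^{-X_t}\mid\mathcal F_{t-1}]=1-(1-e^{-1})p_t\le e^{-p_t/2}$. Hence $\mathbb E\exp\big(\sum_t(p_t/2-X_t)\big)\le1$. Apply Markov's inequality. ∎

**Lemma 10 (Chernoff bounds).** *Let $X$ be a sum of independent Bernoulli variables. If $\mathbb EX\le m$, then $\Pr(X>2m)\le e^{-m/3}$. If $\mathbb EX\ge m$, then $\Pr(X<m/2)\le e^{-m/8}$.*
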